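# Provably Efficient Offline Learning of Approximate Nash Equilibria with Long Options

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Options are known to reduce the sample complexity of single-agent offline reinforcement learning (RL) by polynomial factors. We show that with several agents they can make an intractable problem tractable. We study tabular general-sum Markov games with horizon $H$, a fixed number of agents, and arbitrary transitions and rewards in $[0,1]$. The agents use options that are already running when the episode starts and that terminate independently, with probability at most $1/L$ per timestep. Terminations and new selections become public only after the selections are made.

We give a polynomial-time offline algorithm that needs only unilateral coverage of one unknown equilibrium. Up to a statistical error that vanishes with the data, its Nash gap is $O(H/L)$ for two agents and $O(\min\{H^2/L^2,H\})$ for three or more. Improving either bound by a factor $H^{\gamma}$, for any $\gamma>0$, is PPAD-hard under randomized reductions. Both bounds are optimal up to constants under the randomized exponential time hypothesis for PPAD. Thus, for a fixed relative accuracy, options of constant length suffice for two agents at every horizon, while the threshold for three agents is of order $\sqrt H$. The learned policies use memory and need not be subgame perfect.

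## KEYWORDS

learning with options; offline reinforcement learning; Markov games; Nash equilibrium; computational complexity

## 1 INTRODUCTION

Temporal abstraction lets an agent plan over a long horizon while making few decisions. In the *options* framework [22], the agent selects a closed-loop policy and follows it until it terminates. Hu and Leung [11, 12] quantify the benefit in *offline* RL, where only a dataset is available. Their suboptimality bound improves on the bound for primitive actions when the number of decisions is much smaller than the horizon. The improvement is polynomial, since the single-agent problem is tractable without options.

Options are also used in multi-agent systems [2], where the main obstacle is computational. Cui and Du [8] identify *unilateral* coverage as the right condition for learning a Nash equilibrium offline in zero-sum games. Later works [7, 24] give statistical guarantees for general-sum games, but their algorithms do not run in polynomial time. Indeed, approximate Nash equilibria are hard to compute even in a known one-step game with two agents [6, 20]. Efficient algorithms therefore usually restrict the game or settle for correlated equilibria [3].

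Two further routes are known. The first is to rule out simultaneous events, as in asynchronous and continuous-time models [9, 13, 15]. However, agents whose options last $L$ steps can decide simultaneously about $H/L^2$ times per episode. One such event can determine a constant fraction of the total reward. Ignoring these events is therefore justified only when $L\gg\sqrt H$. The second route is repetition. Littman and Stone [16] and Munoz de Cote and Littman [18] use threats to compute equilibria of infinitely repeated two-player games, in which no single round matters. Borgs et al. [5] show that repeated games with three players remain hard. These results do not apply to a Markov game that is played once.

In this paper, we determine the Nash gap attainable in polynomial time as a function of the length of the options. We assume that the number of agents is fixed, that options terminate with probability at most $1/L$, and that decisions are observed as described in Section 2. Let $Z=H/L$, which bounds the expected number of decisions of each agent. We propose **T**hreat-**A**ugmented **V**alue **I**teration with **O**ptions (TAVIO). Up to statistical error, it attains a gap of $O(Z)$ for two agents and $O(\min\{Z^2,H\})$ for three or more. We also prove matching conditional lower bounds. To our knowledge, this is the first polynomial-time offline guarantee for approximate Nash equilibria that places no structural restriction on the rewards or transitions. The restriction is on the options instead, and deviating agents are also bound to their options.

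Two arguments keep the errors from accumulating over the horizon. First, a deviating agent does not know whether anyone else is deciding at the same moment, and her first deviation exposes her. The error caused by simultaneous decisions is therefore paid only once (Lemma 2). Second, every randomized joint policy can be replaced by a deterministic one whose values are within $O(Z)$ *at every history* (Lemma 3). Deviations are then detectable without a correlation device.

Several ingredients come from earlier work. Supporting play by minimax threats is classical [16, 23]. Neyman [19] exploits the small influence of a single instant to prove that equilibria exist in continuous-time stochastic games. Dynamic programming over sets of value vectors follows [1, 17]. The rounding in Lemma 3 adapts the idea of Bárány and Grinberg [4] to a game tree. The absorbing state for unknown transitions is as in [14]. Our three-agent lower bound adapts the "kibitzer" of Borgs et al. [5], which was used for Markov games in [10].

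## 2 PRELIMINARIES

An episodic Markov game with options has $m\ge2$ agents, a state space $\mathcal S$ of size $S$, and horizon $H$. Agent $i$ has a finite action set $\mathcal A_i$ and a finite option set $\mathcal O_i$. Let $A=\prod_i|\mathcal A_i|$ and $\mathcal O=\prod_i\mathcal O_i$. For a joint action $a$, the transition kernel is $P_h(\cdot|s,a)$ and the deterministic rewards are $r_{i,h}(s,a)\in[0,1]$. An option $o_i$ consists of a policy $\pi_h^{o_i}(\cdot|s)$ and termination probabilities $\beta_h^{o_i}(s)$. We write $\pi^o$ for the product policy of a joint option $o$.

**Assumption 1 (long options).** For an integer $1\le L\le H$, all termination probabilities are at most $1/L$.

An episode starts at a fixed state $s_1$ with a fixed joint option $o_0$ already running. (A simultaneous initial selection could encode any one-step game.) Timestep $h$ proceeds as follows.

1. The running options terminate independently. Let $I_h\subseteq[m]$ be the set of agents whose options terminate.
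2. Each agent in $I_h$ selects an option, without knowing who else is in $I_h$. The other agents keep their options. This gives $o_h$.
3. The joint action $a_h\sim\pi_h^{o_h}(\cdot|s_h)$ is taken, rewards are paid, and $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. All agents observe $(I_h,o_h,a_h,s_{h+1})$.

A *hierarchical policy* $\mu_i$ maps each observed history to a distribution on $\mathcal O_i$. A *joint policy* is a product $\mu=(\mu_1,\dots,\mu_m)$, so the agents randomize independently. Let $V_i^\mu$ be the expected total reward of agent $i$. We aim to minimize the Nash gap

$$\mathrm{Gap}(\mu)=\max_i\Big(\max_{\mu_i'}V_i^{\mu_i',\mu_{-i}}-V_i^\mu\Big)\in[0,H].$$

A Nash equilibrium is a joint policy with gap zero. One exists by backward induction and Nash's theorem. An algorithm *outputs* a policy if it returns a description from which the selection probabilities at any history can be computed in polynomial time.

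In the offline setting, the learner knows the options and $(s_1,o_0)$, but not $P$ or $r$. She is given $K$ independent episodes

$$\mathcal D=\{(s_h^k,a_h^k,r_h^k,s_{h+1}^k)\}_{h\in[H],k\in[K]},$$

where $r_h^k$ lists the rewards of all agents. This is the multi-agent version of the dataset $\mathcal D_2$ of [11]. The behavior policy $\rho$ is arbitrary and need not use options. Let $d_h^\mu(s,a)$ be the probability of visiting $(s,a)$ at timestep $h$ under $\mu$. The unilateral concentrability [8] of $\mu$ is

$$C^\mu=\sup_{i,\,\mu_i'}\ \max_{h,s,a}\frac{d_h^{\mu_i',\mu_{-i}}(s,a)}{d_h^\rho(s,a)},\qquad\text{with }0/0=0.$$

Finally, define

$$Z=\frac HL,\qquad \Phi=\begin{cases}Z&\text{if }m=2,\\ \min\{Z^2,H\}&\text{if }m\ge3,\end{cases}\qquad \Delta=14m^2\Phi .$$

## 3 MAIN RESULTS

Throughout, we use the protocol of Section 2 and Assumption 1. Polynomial time means polynomial in the size of the tabular input for each fixed $m$.

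### 3.1 Planning with Options in a Known Game

**Theorem 1.** *Given the game, TAVIO outputs in polynomial time a joint policy $\widehat\mu$ with $\mathrm{Gap}(\widehat\mu)\le\Delta$. Moreover, for every Nash equilibrium $\mu^*$,*

$$\frac1m\sum_iV_i^{\widehat\mu}\ge\frac1m\sum_iV_i^{\mu^*}-\Delta .$$

For two agents, the gap is at most $\epsilon H$ as soon as $L\ge56/\epsilon$, however long the horizon is.

### 3.2 Offline Learning with Options Using Dataset $\mathcal D$

**Theorem 2.** *Let $\delta\in(0,1)$ and $\iota=\lceil\ln(2HS^2A/\delta)\rceil$. Given $\mathcal D$, TAVIO outputs a joint policy $\widehat\mu$ in polynomial time. With probability at least $1-\delta$, simultaneously for all joint policies $\mu$,*

$$\mathrm{Gap}(\widehat\mu)\le\mathrm{Gap}(\mu)+\Delta+10\sqrt{\frac{C^\mu H^4S^2A\,\iota}{K}} .$$

It suffices that the data cover one equilibrium and its unilateral deviations. The algorithm does not need to know that equilibrium or $C^\mu$. We do not claim that the statistical term is optimal.

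### 3.3 Lower Bounds

In a bimatrix game with payoffs $B_1,B_2\in[0,1]^{n\times n}$, extended bilinearly, the total regret of mixed strategies $(x,y)$ is

$$R(x,y)=\max_kB_1(k,y)-B_1(x,y)+\max_kB_2(x,k)-B_2(x,y).$$

If $R(x,y)\le\epsilon$, then $(x,y)$ is an $\epsilon$-Nash equilibrium.

**Theorem 3.** *Fix $m\ge2$. Given an $n\times n$ bimatrix game and integers $4\le L\le H$, one can construct in time $\mathrm{poly}(n,H)$ an $m$-agent game of horizon $H$ with the following properties.*

1. *Each option repeats one action and terminates with probability exactly $1/L$.*
2. *From any joint policy $\mu$, a randomized polynomial-time procedure finds, with probability at least $1/4$, a pair $(x,y)$ with $R(x,y)\le2304\,\mathrm{Gap}(\mu)/\Phi$.*

Finding a $(1/n)$-Nash equilibrium of a bimatrix game is PPAD-complete [6]. Under the exponential time hypothesis for PPAD, there is also a constant $\epsilon_0>0$ for which finding an $\epsilon_0$-Nash equilibrium takes superpolynomial time [20]. We use this hypothesis in its form for randomized algorithms.

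**Corollary 1.** *Fix $m\ge2$ and a polynomial-time computable $L=L(H)$ with $4\le L\le H$.*

1. *Unless PPAD has randomized polynomial-time algorithms, no polynomial-time algorithm guarantees $\mathrm{Gap}\le\Phi H^{-\gamma}$, for any constant $\gamma>0$.*
2. *Under the exponential time hypothesis for PPAD, no polynomial-time algorithm guarantees $\mathrm{Gap}\le\epsilon_0\Phi/2304$.*

*Proof.* Apply Theorem 3 with $H=\max\{4,\lceil(2304n)^{1/\gamma}\rceil\}$ for the first part and $H=\max\{4,n\}$ for the second. Since $R$ can be evaluated, repetition amplifies the success probability. ∎

These bounds also apply to offline learners that use polynomially many episodes. Given the game, compute for each $(h,s,a)$ a primitive policy that maximizes the probability of visiting it. The uniform mixture $\rho$ of these policies has $C^\mu\le HSA$ for every $\mu$, and the reduction can sample $\mathcal D$ from it.

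## 4 THE TAVIO ALGORITHM

TAVIO operates on an *interval game*. This is a known game with two reward functions $0\le\underline r_i\le\overline r_i\le1$ for each agent. Write $\underline V$ and $\overline V$ for the corresponding values, and set

$$W_i(\mu)=\underline V_i^\mu,\qquad U_i(\mu)=\max_{\mu_i'}\overline V_i^{\mu_i',\mu_{-i}},\qquad \mathrm{Gap}^+(\mu)=\max_i\big(U_i(\mu)-W_i(\mu)\big).$$

For Theorem 1 we take $\underline r=\overline r=r$. The interval game for Theorem 2 is built in Section 5.4.

At each timestep, we may imagine that a joint selection $b\in\mathcal O$ is drawn in advance, independently of the terminating set $I$. Given $(h,s,o)$, let $p_I$ be the probability of $I$. Let $o[I,b]$ agree with $b$ on $I$ and with $o$ elsewhere.

**Step 1: threats.** For each agent $i$, set $T_{i,H+1}=0$ and work backward. Define

$$Q_{i,h}(s,o)=\mathbb E_{a\sim\pi_h^o(\cdot|s),\,s'\sim P_h(\cdot|s,a)}\big[\overline r_{i,h}(s,a)+T_{i,h+1}(s',o)\big].$$

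At $(h,s,o)$, let $f(b)=\sum_Ip_I\,Q_{i,h}(s,o[I,b])$. Choose a selection $\zeta$ for agent $i$ and selections $\nu=(\nu_j)_{j\ne i}$ for the others as follows.

- If $m=2$, let $\zeta$ and $\nu$ be maximin and minimax mixed strategies of the matrix game $f$.
- If $m\ge3$, let $\zeta$ maximize $Q_{i,h}(s,(\cdot,o_{-i}))$, and let each $\nu_j$ minimize $Q_{i,h}(s,(\cdot,o_{-j}))$.

Let $T_{i,h}(s,o)$ be $\max_{b_i}f(b_i,\nu)$, rounded up to a multiple of $1/L$. The selections $\nu$ form the *threat* against agent $i$. Her *exit value* is

$$D_{i,h}(s,o)=\max_{b_i}Q_{i,h}(s,(b_i,o_{-i})).$$

The values $T_{i,h}$, $Q_{i,h}$ and $D_{i,h}$ lie in $[0,H-h+1]$.

**Step 2: plans.** A *plan* is a deterministic joint policy. We compute lists of vectors $(w,u)\in\mathbb R^m\times\mathbb R^m$, starting from $\Lambda_{H+1}(s,o)=\{(0,0)\}$:

$$\Gamma_h(s,o)=\bigoplus_{a,s'}\pi_h^o(a|s)P_h(s'|s,a)\Big[\big(\underline r_h(s,a),\overline r_h(s,a)\big)+\Lambda_{h+1}(s',o)\Big],$$

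$$\Lambda_h(s,o)=\bigcup_{b\in\mathcal O}\ \bigoplus_{I\subseteq[m]}p_I\,\Psi_I\big(\Gamma_h(s,o[I,b])\big).$$

The map $\Psi_{\{i\}}$ replaces $u_i$ by $\max\{u_i,D_{i,h}(s,o)\}$, and $\Psi_I$ is the identity if $|I|\ne1$. The symbol $\bigoplus$ denotes a Minkowski sum computed one summand at a time. After each addition, $w$ is rounded down and $u$ is rounded up to multiples of $1/(NL)$, where $N=AS+2^m$. Duplicates are then removed.

Each entry stores the selection $b$ and pointers to the entries that produced it, including those with weight zero. Following the pointers along the observed history defines a plan.

**Step 3: output.** The *trigger policy* $\widehat\sigma$ of a plan $\sigma$ follows $\sigma$ until some agent's selection differs from it. Let $i$ be the first such agent, with ties broken by index. From then on, the others play the threat against $i$, and $i$ plays $\zeta$.

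The *certificate* of an entry of $\Lambda_1(s_1,o_0)$ is

$$\mathrm{cert}(w,u)=\max_i(u_i-w_i)+(m-1)Z.$$

For Theorem 2, TAVIO picks the entry with the smallest certificate. For Theorem 1, it maximizes $\sum_iw_i$ among entries with certificate at most $\Delta$. It outputs the trigger policy of the chosen entry.

If $\Delta\ge H$, both theorems hold for any policy, and TAVIO outputs an arbitrary one. We therefore assume $\Delta<H$ in the next section. This implies $L\ge8m^2$, and it implies $\Phi=Z^2$ when $m\ge3$.

## 5 PROOFS OF THE UPPER BOUNDS

We work on the tree of histories, including branches of probability zero. A *decision node* $v$ is a history ending at a state $s_h$. Its children are the *execution nodes* $z=(v,I,o_h)$. The children $v'$ of $z$ are indexed by $(a_h,s_{h+1})$. An execution node is a *solo node of $i$* if $I=\{i\}$. The root is $v_1$.

### 5.1 Threats and Deviations

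Let $\kappa=Z$ if $m=2$, and let $\kappa=Z+\binom m2Z^2$ if $m\ge3$.

**Lemma 1.** *Consider an execution node at timestep $h$ with state $s$ and joint option $o$. Under $\overline r_i$, the best-response value of agent $i$ from this node is at most $Q_{i,h}(s,o)$ against the threat. It is at least $Q_{i,h}(s,o)-\kappa$ against any policies of the others.*

*Proof.* We claim that at each $(h,s,o)$ and for all $b$,

$$f(b_i,\nu)\le T_{i,h}(s,o)\le f(\zeta,b_{-i})+\kappa/H. \tag{1}$$

The left inequality holds by definition. For $m=2$, the right inequality follows from the minimax theorem and the rounding error $1/L=\kappa/H$.

For $m\ge3$, let $f_0$ be the part of $f$ with $|I|\le1$. Since $\Pr(|I|\ge2)\le\binom m2/L^2$,

$$0\le f-f_0\le\tbinom m2H/L^2 .$$

The function $f_0$ is a sum of functions of single coordinates of $b$. By the choice of $\zeta$ and $\nu$,

$$f_0(b_i',\nu)\le f_0(\zeta,\nu)\le f_0(\zeta,b_{-i})\quad\text{for all }b_i'.$$

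Adding the rounding error proves (1).

Both statements of the lemma now follow by backward induction. For the second, agent $i$ plays $\zeta$ and loses at most $\kappa/H$ per timestep. ∎

For a joint policy $\mu$, define $X_i^\mu$ to be zero at the leaves and

$$X_i^\mu(v)=\mathbb E_\mu[X_i^\mu(z)\mid v].$$

At an execution node $z$, the *continuation value* is $\mathbb E[\overline r_i+X_i^\mu(v')\mid z]$. If $z$ is a solo node of $i$, let $X_i^\mu(z)$ be the maximum of the continuation value and the exit value $D_{i,h}(s_h,o_h)$. Otherwise, let $X_i^\mu(z)$ be the continuation value. Thus $X_i^\mu\in[0,H]$ is the value of following $\mu$ with the right to exit at a solo node.

**Lemma 2.**

1. *For every joint policy $\mu$, we have $X_i^\mu(v_1)\le U_i(\mu)+\kappa+(m-1)Z$.*
2. *For every plan $\sigma$, we have $W_i(\widehat\sigma)=W_i(\sigma)$ and $U_i(\widehat\sigma)\le X_i^\sigma(v_1)+(m-1)Z$.*

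*Proof.* At a decision node $v$, let $\alpha\le(m-1)/L$ be the probability that the option of some agent other than $i$ terminates. This event is independent of $\{i\in I\}$. For $k\in\mathcal O_i$, let $z_k$ be the solo child of $v$ in which $i$ selects $k$. In both parts, we compare values at $v$ conditionally on $i\notin I$ and on $i\in I$.

*Part 1.* Write $X=X_i^\mu$, and let $U(\cdot)$ be the best-response value against $\mu_{-i}$ from a node. Put $c=\kappa+(m-1)Z$. We show $X(v)\le U(v)+c$ by backward induction.

By the induction hypothesis, $X(z)\le U(z)+c$ at every child where $X(z)$ equals its continuation value. This settles the case $i\notin I$. It also settles the case where $i\in I$ selects $k$ and $X(z_k)$ equals its continuation value.

For any other $k$, the value $X(z_k)$ is the exit value. Let $k^*$ attain the maximum in its definition. Lemma 1 gives $X(z_k)\le U(z_{k^*})+\kappa$. Since $X\le H$ and $U\ge0$,

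$$\mathbb E[X(z)\mid i\in I,k]\le(1-\alpha)\big(U(z_{k^*})+\kappa\big)+\alpha H\le\mathbb E[U(z)\mid i\in I,k^*]+c.$$

Hence, for every $k$, the conditional value of $X$ exceeds that of the best selection by at most $c$. Averaging over $k$ completes the induction.

*Part 2.* If nobody deviates, $\widehat\sigma$ and $\sigma$ generate the same play, so their values $W_i$ agree. Write $X=X_i^\sigma$, and let $U(\cdot)$ be the best-response value against $\widehat\sigma_{-i}$. We show $U\le X+(m-1)Z$ at all nodes consistent with $\sigma$, by backward induction.

At execution nodes, this holds because $X$ is at least its continuation value. At a decision node, the induction hypothesis covers the case $i\notin I$ and the case where $i$ selects $k=\sigma_i(v)$.

Any other selection triggers the threat. By Lemma 1, agent $i$ then obtains at most her exit value if she terminated alone. The exit value is at most $X(z_k)$. Her conditional value is therefore at most

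$$(1-\alpha)X(z_k)+\alpha H\le\mathbb E_\sigma[X(z)\mid i\in I]+(m-1)Z. \qquad∎$$

In each part, the case that incurs the error $\alpha H$ does not use the induction hypothesis. This is why that error does not accumulate.

### 5.2 Removing Randomization

We use the Shapley–Folkman lemma [21]. Let $E_1,\dots,E_k\subseteq\mathbb R^d$ be nonempty, and let $x\in\mathrm{conv}(\sum_jE_j)=\sum_j\mathrm{conv}(E_j)$. Then $x=\sum_jx_j$, where $x_j\in\mathrm{conv}(E_j)$ for all $j$ and $x_j\in E_j$ for all but at most $d$ indices.

**Lemma 3.** *Let $\lambda=4m^2Z$. For every joint policy $\mu$, there is a plan $\sigma$ such that, for all $i$,*

$$W_i(\sigma)\ge W_i(\mu)-\lambda,\qquad X_i^\sigma(v_1)\le X_i^\mu(v_1)+2\lambda .$$

*Proof.* Attach to each execution node a fixed vector $c(z)\in\mathbb R^{2m}$ with

$$c_i(z)=\mathbb E[\underline r_i\mid z],\qquad c_{m+i}(z)=X_i^\mu(z)-\mathbb E[X_i^\mu(v')\mid z]\ \ge\ \mathbb E[\overline r_i\mid z].$$

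For a policy $\sigma$ and a node $\omega$, let $F^\sigma(\omega)$ be the expected sum of these vectors from $\omega$ onward. Then $F_i^\sigma(v_1)=W_i(\sigma)$ and $F_{m+i}^\mu=X_i^\mu$. In particular, $F^\mu\in[0,H]^{2m}$ at every node.

Call a plan on the subtree rooted at $\omega$ *good* if $\|F^\sigma-F^\mu\|_\infty\le\lambda$ at every node of that subtree.

**Claim.** For each node $\omega$, there is a set $E(\omega)\subseteq\mathbb R^{2m}$ such that:

- (a) $E(\omega)$ is a Minkowski sum of $2m$ finite nonempty sets, each of $\ell_\infty$-diameter at most $2mZ$;
- (b) $F^\mu(\omega)\in\mathrm{conv}\,E(\omega)$;
- (c) each point of $E(\omega)$ equals $F^\sigma(\omega)$ for a good plan $\sigma$.

At a leaf, take $E(\omega)=\{0\}$. At any other node, we first form a set $E'$ with more summands.

At an execution node $z$, take

$$E'=\{c(z)\}+\sum_{v'}\Pr(v'\mid z)\,E(v').$$

At a decision node $v$, write $z_{I,b}=(v,I,o[I,b])$. The child $z_\emptyset$ in which nobody terminates does not depend on $b$. Take

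$$E'=p_\emptyset E(z_\emptyset)+G,\qquad G=\bigcup_{b\in\mathcal O}\ \sum_{I\ne\emptyset}p_I\,E(z_{I,b}).$$

By (c) at the children, $G\subseteq(1-p_\emptyset)[-\lambda,H+\lambda]^{2m}$. We have $1-p_\emptyset\le m/L$, and $L\ge8m^2$ gives $2\lambda\le H$. Hence $G$ has diameter at most $2mZ$.

In both cases, $E'$ is a sum of finite sets of diameter at most $2mZ$. By (b) at the children, $F^\mu(\omega)\in\mathrm{conv}\,E'$. Each point of $E'$ is the value of a plan that is good on the subtree of every child. At a decision node, this uses the fact that $I$ is observed. For fixed $b$, the nodes $z_{I,b}$ are distinct, so their plans can be chosen separately. The remaining children receive arbitrary good plans.

Now apply the Shapley–Folkman lemma to $F^\mu(\omega)$ and the summands of $E'$. It allows us to replace all but $2m$ summands by one of their points, while keeping $F^\mu(\omega)$ in the convex hull of the sum. Absorb these points into one remaining summand by translation, and call the resulting sum $E(\omega)\subseteq E'$.

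Properties (a) and (b) hold. The diameter of $E(\omega)$ is at most $2m\cdot2mZ=\lambda$, so (b) places all its points within $\lambda$ of $F^\mu(\omega)$. The corresponding plans are therefore good on the whole subtree of $\omega$. This proves (c) and the claim.

Let $\sigma$ be a good plan at the root. The bound on $W_i$ is immediate. For the other bound, put $Y=F_{m+i}^\sigma+\lambda$. Then $Y\ge X_i^\mu$, so $Y$ is at least the exit value at every solo node of $i$. Moreover,

$$Y(z)\ge\mathbb E[\overline r_i+Y(v')\mid z],\qquad Y(v)=\mathbb E_\sigma[Y(z)\mid v],$$

and $Y\ge0$ at the leaves. Backward induction gives $X_i^\sigma\le Y\le X_i^\mu+2\lambda$. ∎

### 5.3 Proof of Theorem 1

**Lemma 4.** *TAVIO runs in polynomial time, and the list $\Lambda_1(s_1,o_0)$ has the following properties.*

1. *The trigger policy $\widehat\sigma$ of each entry $(w,u)$ satisfies $W_i(\widehat\sigma)\ge w_i$ for all $i$ and $\mathrm{Gap}^+(\widehat\sigma)\le\mathrm{cert}(w,u)$.*
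2. *For every joint policy $\mu$, some entry satisfies $w_i\ge W_i(\mu)-\Delta$ for all $i$ and $\mathrm{cert}(w,u)\le\mathrm{Gap}^+(\mu)+\Delta$.*

*Proof.* Without rounding, Step 2 produces at the root exactly the vectors $(W_i(\sigma),X_i^\sigma(v_1))_{i\in[m]}$ of all plans $\sigma$. Its averages and maxima are monotone and nonexpansive in $\ell_\infty$. Each timestep involves $N$ roundings, which add at most $1/L$ to the error. Backward induction therefore gives two facts.

- The plan $\sigma$ of an entry $(w,u)$ has $W_i(\sigma)\ge w_i$ and $X_i^\sigma(v_1)\le u_i$.
- For every plan $\sigma$, some entry has $w_i\ge W_i(\sigma)-Z$ and $u_i\le X_i^\sigma(v_1)+Z$.

The first fact and Lemma 2(2) prove part 1.

For part 2, apply the second fact to the plan from Lemma 3, and then use Lemma 2(1). We obtain an entry with

$$w_i\ge W_i(\mu)-\lambda-Z,\qquad u_i\le U_i(\mu)+\kappa+mZ+2\lambda .$$

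Its certificate is at most $\mathrm{Gap}^+(\mu)+\kappa+(12m^2+2m)Z$. For $m=2$, the added term is $53Z\le\Delta$. For $m\ge3$, it is at most $14m^2Z^2=\Delta$, because $Z\ge1$. Also $\lambda+Z\le\Delta$.

All coordinates in Step 2, including those of partial sums, lie in $[0,2H]$. Each list thus has at most $(2HNL+1)^{2m}$ entries. Step 1 solves polynomially many linear programs or maximizations. The rounding keeps the bit lengths polynomial in both steps. ∎

For Theorem 1, we have $\mathrm{Gap}^+=\mathrm{Gap}$. By Lemma 4(2), each equilibrium $\mu^*$ yields an entry with certificate at most $\Delta$ and $w_i\ge V_i^{\mu^*}-\Delta$ for all $i$. The selected entry has at least as large a sum $\sum_iw_i$. Lemma 4(1) completes the proof. ∎

### 5.4 Proof of Theorem 2

**The interval game.** Fix $(h,s,a)$. Let $n$ be its number of visits in $\mathcal D$, and let $n_{s'}$ count those followed by $s'$. Define

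$$\underline P_h(s'|s,a)=\frac1n\max\Big\{0,\big\lfloor n_{s'}-\sqrt{2n_{s'}\iota}-\iota\big\rfloor\Big\},$$

with $\underline P_h=0$ if $n=0$. The missing mass $e_h(s,a)=1-\sum_{s'}\underline P_h(s'|s,a)$ goes to a new absorbing state $\bot$, where no option terminates.

Set $\underline r=\overline r=r$ at visited triples. Set $\underline r=0$ and $\overline r=1$ at unvisited triples and at $\bot$. No decisions are made at $\bot$, so we can identify the policies of the two games.

**Concentration.** Given $n$, the count $n_{s'}$ is binomial with parameter $p=P_h(s'|s,a)$. By Bernstein's inequality, with probability at least $1-e^{-\iota}$,

$$n_{s'}\le np+\sqrt{2np\iota}+\iota .$$

If $np\le n_{s'}$, this gives $np\ge n_{s'}-\sqrt{2n_{s'}\iota}-\iota$. If $np>n_{s'}$, the same inequality is trivial. Thus $\underline P_h(s'|s,a)\le p$.

Whenever $Kd_h^\rho(s,a)\ge8\iota$, the Chernoff bound gives $n\ge Kd_h^\rho(s,a)/2$ with probability at least $1-e^{-\iota}$. There are at most $2HS^2A$ events in total, so all of them hold with probability at least $1-\delta$. We work on their intersection.

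For $n\ge1$, the Cauchy–Schwarz inequality gives $ne_h(s,a)\le\sqrt{2Sn\iota}+2S\iota$. Together with $e_h\le1$, this yields $e_h(s,a)\le(2+\sqrt2)\sqrt{S\iota/n}$. Consequently,

$$e_h(s,a)\le5\sqrt{\frac{S\iota}{Kd_h^\rho(s,a)}} . \tag{2}$$

This also holds when $Kd_h^\rho(s,a)<8\iota$, since the right side then exceeds one.

**Comparing the games.** Run any joint policy $\mu'$ in the true game. After each transition, send a copy of the episode to $\bot$ with probability $1-\underline P_h(s'|s,a)/P_h(s'|s,a)$. The copy is an episode of the interval game.

If the copy never reaches $\bot$, its lower and upper rewards both equal the true rewards. Otherwise, they bracket the true rewards. Hence

$$\underline V_i^{\mu'}\le V_i^{\mu'}\le\overline V_i^{\mu'},\qquad \overline V_i^{\mu'}-\underline V_i^{\mu'}\le H\sum_{h,s,a}d_h^{\mu'}(s,a)\,e_h(s,a). \tag{3}$$

Suppose that $\mu'$ differs from $\mu$ in the policy of at most one agent. By (2), the last expression is at most

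$$5H\sqrt{\frac{C^\mu S\iota}K}\sum_{h,s,a}\sqrt{d_h^{\mu'}(s,a)}\ \le\ 5\sqrt{\frac{C^\mu H^4S^2A\iota}K}=:\varepsilon .$$

Combining (3) with Lemma 4 gives

$$\mathrm{Gap}(\widehat\mu)\le\mathrm{Gap}^+(\widehat\mu)\le\mathrm{Gap}^+(\mu)+\Delta\le\mathrm{Gap}(\mu)+2\varepsilon+\Delta. \qquad∎$$

## 6 PROOF OF THEOREM 3

In both constructions, there is one option for each action. It repeats that action and terminates with probability $1/L$. Let $M=\lfloor H/2\rfloor\ge H/3$ and $g=\mathrm{Gap}(\mu)$.

### 6.1 Two Agents

**Construction.** Each agent has actions $\{0,1,\dots,n\}$ and starts with option $0$. Extend $B_i$ by zero when either action is $0$. Let $\ell=\lfloor L/4\rfloor\ge L/8$.

The game stays in its initial state until the first timestep at which the joint action $a$ is not $(0,0)$, or until timestep $\ell$ if that comes first. It then moves to an absorbing state labeled $a$. In each of the last $M$ timesteps, that state pays agent $i$

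$$\tfrac12\mathbb I[a_i\ne0]+\tfrac12B_i(a).$$

All other rewards are zero.

**Analysis.** For $h\le\ell$, let $v_h$ be the history with no termination before timestep $h$. Its probability is $(1-1/L)^{2(h-1)}\ge1/2$. Let $x_h=\mu_1(v_h)$ and $y_h=\mu_2(v_h)$. Obtain $\bar x_h$ and $\bar y_h$ by moving the mass on action $0$ to action $1$.

Condition on $v_h$ and on $1\in I_h$. Selecting $k\ne0$ gives agent 1 the value $M\big(\frac12+\frac1{2L}B_1(k,y_h)\big)$. Selecting $0$ gives her at most $M\ell/L\le M/4$, since she then earns nothing unless her option terminates again by timestep $\ell$. Her conditional value under $\mu$ is therefore at most

$$M\Big(\frac12+\frac{B_1(\bar x_h,y_h)}{2L}-\frac{x_h(0)}4\Big).$$

Let her deviate at every $v_h$ to a best response $k_h\in[n]$ to $\bar y_h$. We have

$$B_1(k_h,y_h)\ge B_1(k_h,\bar y_h)-y_h(0),\qquad B_1(\bar x_h,y_h)\le B_1(\bar x_h,\bar y_h).$$

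Her conditional gain is thus at least

$$M\Big(\frac{B_1(k_h,\bar y_h)-B_1(\bar x_h,\bar y_h)}{2L}-\frac{y_h(0)}{2L}+\frac{x_h(0)}4\Big).$$

The symmetric bound holds for agent 2. Since $L\ge4$, the two conditional gains sum to at least $MR(\bar x_h,\bar y_h)/(2L)$.

For each agent, the conditioning events are disjoint across $h$, and the deviation changes nothing outside them. At each $h$, the two agents' events have the same probability, which is at least $1/(2L)$. Therefore

$$2g\ge\frac M{4L^2}\sum_{h\le\ell}R(\bar x_h,\bar y_h).$$

Some $h$ has $R(\bar x_h,\bar y_h)\le8L^2g/(M\ell)\le192g/Z$. We find it by checking all $h\le\ell$.

### 6.2 Three or More Agents

**Construction.** Agents beyond the third have one action and no rewards. Agent $j\in\{1,2\}$ has actions consisting of an index $a_j\in[n]$ and a bit. Agent 3 has actions consisting of a pair $(k_1,k_2)\in[n]^2$ and a bit.

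An *active* state records the three bits played at the previous timestep. The initial state records the bits of $o_0$. Let $J$ be the set of agents whose current bit differs from the recorded one. Define

$$t_1=\mathbb I[2,3\in J]\,B_1(k_1,a_2)-\mathbb I[1,2\in J]\,B_1(a_1,a_2)+\frac{\mathbb I[3\in J]-\mathbb I[1\in J]}L,$$

$$t_2=\mathbb I[1,3\in J]\,B_2(a_1,k_2)-\mathbb I[1,2\in J]\,B_2(a_1,a_2)+\frac{\mathbb I[3\in J]-\mathbb I[2\in J]}L.$$

Note that $|t_j|\le2$. Let $\ell=\min\{M,\lfloor L^2/4\rfloor\}\ge\min\{H,L^2\}/8$.

At an active state and a timestep $h\le\ell$, the game moves to the absorbing state $(j,\operatorname{sign}t_j)$ with probability $|t_j|/4$, for $j=1,2$. In all other cases it stays active and records the new bits.

The rewards of the three agents are $1/2$, with one exception. During the last $M$ timesteps, the state $(j,\pm)$ pays $\frac12\pm\frac12$ to agent 3 and $\frac12\mp\frac12$ to agent $j$. Let $\sum^*$ denote the sum over active timesteps $h\le\ell$. Under any joint policy,

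$$V_j=\frac H2-\frac M8\,\mathbb E{\sum}^*t_j\quad(j=1,2),\qquad V_3=\frac H2+\frac M8\,\mathbb E{\sum}^*(t_1+t_2). \tag{4}$$

**Analysis.** Fix an active history. Let $x(k)$ be the probability that agent 1, if her option terminates, selects index $k$ and flips her bit. Define $y$ likewise for agent 2. Let $q_1$ and $q_2$ be the two marginals of the corresponding measure for agent 3. Write $|\cdot|$ for total mass, so $|q_1|=|q_2|\le1$. By independence, conditionally on this history,

$$L^2\,\mathbb Et_1=B_1(q_1,y)-B_1(x,y)+|q_1|-|x|,$$

$$L^2\,\mathbb Et_2=B_2(x,q_2)-B_2(x,y)+|q_2|-|y|.$$

Agent 1 can deviate by using $x=q_1$ at every active history, keeping her bit with the remaining probability. By (4), this gives her exactly $H/2$. Agent 2 can do the same with $q_2$. Hence $V_1^\mu$ and $V_2^\mu$ are at least $H/2-g$. The three values sum to $3H/2$, so $V_3^\mu\le H/2+2g$. Every deviation of agent 3 therefore gives her at most $H/2+3g$.

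Complete $x$ and $y$ to distributions $\bar x$ and $\bar y$ by placing the missing mass on index $1$. Let agent 3 deviate by always flipping her bit, with $k_1$ a best response to $\bar y$ and $k_2$ a best response to $\bar x$. Since the payoffs lie in $[0,1]$,

$$L^2\,\mathbb Et_1\ge B_1(k_1,\bar y)-B_1(\bar x,\bar y)-(1-|y|)+(1-|x|).$$

Adding the symmetric inequality gives $L^2\,\mathbb E(t_1+t_2)\ge R(\bar x,\bar y)$. By (4), under this deviation,

$$\mathbb E{\sum}^*R(\bar x,\bar y)\le\frac{24L^2g}M .$$

Simulate one episode of this deviation and evaluate $R(\bar x,\bar y)$ at each active timestep. At every active history, $\mathbb E|t_j|\le4/L^2$, so absorption has conditional probability at most $2/L^2$. All of the first $\ell$ timesteps are thus active with probability at least $1/2$. By Markov's inequality, ${\sum}^*R\le96L^2g/M$ with probability at least $3/4$.

Both events hold with probability at least $1/4$. In that case, some timestep satisfies

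$$R(\bar x,\bar y)\le\frac{96L^2g}{M\ell}\le\frac{2304\,g}{\min\{Z^2,H\}}. \qquad∎$$

## REFERENCES

[1] Dilip Abreu, David Pearce, and Ennio Stacchetti. 1990. Toward a Theory of Discounted Repeated Games with Imperfect Monitoring. *Econometrica* 58, 5.

[2] Christopher Amato, George Konidaris, Leslie P. Kaelbling, and Jonathan P. How. 2019. Modeling and Planning with Macro-Actions in Decentralized POMDPs. *Journal of Artificial Intelligence Research* 64.

[3] Ioannis Anagnostides, Constantinos Daskalakis, Gabriele Farina, Noah Golowich, Tuomas Sandholm, and Brian Hu Zhang. 2026. Normal-Form Correlation in Markov Games. arXiv:2610.03621.

[4] Imre Bárány and Victor S. Grinberg. 1981. On Some Combinatorial Questions in Finite-Dimensional Spaces. *Linear Algebra and its Applications* 41.

[5] Christian Borgs, Jennifer Chayes, Nicole Immorlica, Adam Tauman Kalai, Vahab Mirrokni, and Christos Papadimitriou. 2010. The Myth of the Folk Theorem. *Games and Economic Behavior* 70, 1.

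[6] Xi Chen, Xiaotie Deng, and Shang-Hua Teng. 2009. Settling the Complexity of Computing Two-Player Nash Equilibria. *Journal of the ACM* 56, 3.

[7] Qiwen Cui and Simon S. Du. 2022. Provably Efficient Offline Multi-agent Reinforcement Learning via Strategy-wise Bonus. In *NeurIPS*.

[8] Qiwen Cui and Simon S. Du. 2022. When Are Offline Two-Player Zero-Sum Markov Games Solvable? In *NeurIPS*.

[9] Ulrich Doraszelski and Kenneth L. Judd. 2012. Avoiding the Curse of Dimensionality in Dynamic Stochastic Games. *Quantitative Economics* 3, 1.

[10] Dylan J. Foster, Noah Golowich, and Sham M. Kakade. 2023. Hardness of Independent Learning and Sparse Equilibrium Computation in Markov Games. In *ICML*.

[11] Xiaoyan Hu and Ho-fung Leung. 2023. Provably Efficient Offline RL with Options: Extended Abstract. In *AAMAS*.

[12] Xiaoyan Hu and Ho-fung Leung. 2023. Provably (More) Sample-Efficient Offline RL with Options. In *NeurIPS*.

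[13] Yuichiro Kamada and Michihiro Kandori. 2020. Revision Games. *Econometrica* 88, 4.

[14] Rahul Kidambi, Aravind Rajeswaran, Praneeth Netrapalli, and Thorsten Joachims. 2020. MOReL: Model-Based Offline Reinforcement Learning. In *NeurIPS*.

[15] Roger Lagunoff and Akihiko Matsui. 1997. Asynchronous Choice in Repeated Coordination Games. *Econometrica* 65, 6.

[16] Michael L. Littman and Peter Stone. 2005. A Polynomial-Time Nash Equilibrium Algorithm for Repeated Games. *Decision Support Systems* 39, 1.

[17] Liam MacDermed and Charles L. Isbell. 2009. Solving Stochastic Games. In *NeurIPS*.

[18] Enrique Munoz de Cote and Michael L. Littman. 2008. A Polynomial-Time Nash Equilibrium Algorithm for Repeated Stochastic Games. In *UAI*.

[19] Abraham Neyman. 2017. Continuous-Time Stochastic Games. *Games and Economic Behavior* 104.

[20] Aviad Rubinstein. 2016. Settling the Complexity of Computing Approximate Two-Player Nash Equilibria. In *FOCS*.

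[21] Ross M. Starr. 1969. Quasi-Equilibria in Markets with Non-Convex Preferences. *Econometrica* 37, 1.

[22] Richard S. Sutton, Doina Precup, and Satinder Singh. 1999. Between MDPs and Semi-MDPs: A Framework for Temporal Abstraction in Reinforcement Learning. *Artificial Intelligence* 112, 1.

[23] Frank Thuijsman and T. E. S. Raghavan. 1997. Perfect Information Stochastic Games and Related Classes. *International Journal of Game Theory* 26.

[24] Yuheng Zhang, Yu Bai, and Nan Jiang. 2023. Offline Learning in Markov Games with General Function Approximation. In *ICML*.
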